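\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Tq}{\mathcal{T}}
\newcommand{\Nq}{\mathcal{N}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Bits versus internal force in over-redundant cooperative manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robots that move a common object by tracking sampled velocity references, and ask how much information they need and how much internal force it saves. For the undisturbed kinematic model we give two answers. First, if the configuration space is compact, connected and embedded by the robot positions, no configuration measurement is needed: one sequence of open-loop commands brings every initial configuration arbitrarily close to a prescribed target. Second, for any analytic mechanism in a bounded, connected, singularity-free workspace, we determine to leading order the number of bits needed to reach accuracy $\eps$, with a given probability, using a normalized internal-force impulse $s\ln(1/\eps)$. If the mechanism has $m$ degrees of freedom and is indecomposable apart from $m_0$ free translations, this number is $\max\{m_0,m-\bar Hs\}\log_2(1/\eps)$, where $\bar H$ is the largest mean curvature of the workspace. The constructions carry over to the gravity-compensated dynamics for every gain and sampling period. So does the lower bound, for indecomposable mechanisms with translation-invariant inertia and commands of small energy.
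\end{abstract}

\section{INTRODUCTION}
Robots that carry a load through arms or cables have two ways of removing uncertainty about its configuration. They can measure the configuration and exchange the result over a wireless link. If they have more actuated directions than the system has degrees of freedom, they can also pull against each other and let the mechanism align itself. The first way uses bandwidth, and the second loads the structure.

Both ways have been analyzed for particular controllers. Sampled inverse-kinematic laws were designed for square systems in \cite{R20,R23}. Rossi, Tognon, Carli, Franchi and Schenato \cite{R21} extended this approach to over-redundant systems, with the stated aim of using communication to reduce structural stress. They derived the model adopted here and gave sufficient conditions for convergence in a singularity-free ball, but did not quantify the stress. At the other extreme, a constant internal force stabilizes the attitude of a beam carried by two robots that do not communicate \cite{T18,G23}, much as prestress stabilizes a tensegrity \cite{CW}. The benefit of a limited amount of communication is raised as a future direction in \cite{G23}. These works leave open what the best possible controller can do: is communication necessary at all, and how much internal force is one bit worth?

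In this work we answer both questions for the undisturbed model of \cite{R21}. First, for the kinematic model of any mechanism whose configuration space is compact, connected and embedded by the robot positions, open-loop commands bring every initial configuration arbitrarily close to a given target (Theorem~\ref{thm:blind}). This covers the attitude and cable angles of a generic team of at least seven robots, each attached by two rigid cables. Second, for the kinematic model of any analytic mechanism in a bounded, connected, singularity-free workspace, we find the exact leading-order trade-off between bits and internal-force impulse (Theorem~\ref{thm:rate}). For an indecomposable mechanism one bit is worth $(\ln 2)/\bar H$ units of normalized impulse, until only free translations remain to be encoded. Here $\bar H$ is the largest mean curvature, and the rate is attained even if every constant internal force at that point is destabilizing. Under a pointwise irreducibility condition we also obtain the least data rate for local exponential stabilization (Proposition~\ref{prop:hold}). Finally, the constructions work on the second-order dynamics for any gain and sampling period. The trade-off remains exact there for indecomposable mechanisms with translation-invariant inertia and commands of small energy (Theorem~\ref{thm:dyn}).

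Several ideas come from elsewhere. Sensorless manipulation originates in the orienting of parts \cite{EM,Go,BDKL}. Our pursuit argument is a Riemannian version of the one that Mahadev et al.\ \cite{Ma} use to gather particles in a grid, with curvature taking the place of walls. Flows of \emph{all} gradient fields are dense in the identity component of the diffeomorphism group of a compact manifold \cite{KMP}, but a mechanism supplies only finitely many independent ones. When driven by white noise, these generate the gradient Brownian flows, whose volume contraction is known to be governed by mean curvature \cite{Ch}. Volume counting is the usual route to data-rate bounds \cite{NEMM,Co}. Equalizing growth rates by rotation appears in \cite{ACW}, and averaging over a Weyl group in \cite{KBG}. To our knowledge, the three theorems are new.

The paper is organized as follows. Section~\ref{sec:model} sets up the model and the problem. Section~\ref{sec:blind} treats positioning without communication, and Section~\ref{sec:rate} the trade-off. Section~\ref{sec:dyn} deals with the dynamics, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. Three classical facts, (F1)--(F3), are stated in the Appendix.

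\section{MODELING AND PROBLEM FORMULATION}\label{sec:model}
\subsection{Kinematics and dynamics}
Let $q\in Q$ be the configuration, $p=h(q)\in\R^n$ the stacked robot positions, and $A_q$ the Jacobian of $h$.

\begin{ass}\label{ass:1}
$Q$ is a connected real-analytic manifold of dimension $m\ge1$ without boundary, $h$ is analytic, and $A_q$ has rank $m$ everywhere. The workspace $\W\subseteq Q$ is open, connected, has compact closure, and contains the target $q^r$.
\end{ass}

This assumption is in force throughout. For instance, $\W$ may be a singularity-free ball as in \cite{R21}. We call the mechanism \emph{closed} if $Q$ is compact and $h$ is injective.

We identify the tangent space of $Q$ with the range $\Tq_q$ of $A_q$, and write $\Nq_q$ for its orthogonal complement. Distance $d$, volume and covariant derivatives ($\nabla$, $D/dt$) refer to the metric induced by $h$. The projector onto $\Tq_q$ is $\Pi_q=A_qA_q^\dagger$, and $u^\perp=u-\Pi_qu$.

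As in \cite{R21}, gravity is assumed compensated and the robots track a velocity reference $u\in\R^n$ with gain $\alpha>0$:
\begin{equation}\label{eq:dyn}
\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q=A_q^\top F,\qquad F=-\alpha(\dot p-u).
\end{equation}
The inertia $\mathbf M$ is smooth and positive definite, and $\mathbf C$ is the associated Coriolis matrix. The high-gain limit is the \emph{kinematic model} $\dot q=A_q^\dagger u$, that is,
\begin{equation}\label{eq:kin}
\dot p=\Pi_qu .
\end{equation}
The \emph{internal force} is the component of $F$ in $\ker A_q^\top=\Nq_q$. Since $\dot p\in\Tq_q$, it equals $\alpha u^\perp$. We therefore measure the stress of a motion by the normalized impulse $\int\|u^\perp\|\,dt$.

The mechanism has $m_0\ge0$ \emph{free translations} if $Q=\R^{m_0}\times Q_1$ and $h(z,y)=(z,h_1(y))$ in orthogonal coordinates of $\R^n$. Model \eqref{eq:kin} then decouples. For a free-flying team, $z$ is $\sqrt N$ times the centroid of the $N$ robots.

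\subsection{Commands and their flows}
Fix a sampling period $T>0$. A \emph{command} $w$ is a finite sequence of vectors in $\R^n$, each held for a time $T$, after which $u=0$. Its \emph{length} is $\int\|u\|dt$ and its \emph{energy} is $\int\|u\|^2dt$. We write $\Phi_w$ for its end-point map under \eqref{eq:kin}. Reversing the order and the signs gives the inverse map.

Let $\II$ be the second fundamental form of $h$. For $\nu\in\Nq_q$, the shape operator $S_\nu$ is the symmetric operator on $\Tq_q$ defined by $\langle S_\nu a,a'\rangle=\langle\II(a,a'),\nu\rangle$. The \emph{mean curvature vector} is the unnormalized trace $H=\tr\II\in\Nq_q$, and
\[
\bar H=\sup_{q\in\W}\|H(q)\|.
\]
The field $\Pi_qu$ is the gradient of $\langle u,h\rangle$, whose Hessian is $S_{u^\perp}$. Hence a variation $\xi$ of a trajectory of \eqref{eq:kin} obeys
\begin{equation}\label{eq:var}
\frac{D\xi}{dt}=S_{u^\perp}\,\xi,\qquad \tr S_{u^\perp}=\langle H,u^\perp\rangle .
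\end{equation}
Thus only the internal force changes the size of an infinitesimal error.

\begin{lem}\label{lem:samp}
(a) Let $\gamma$ be a piecewise smooth path in $\W$ from $q$ to $q'$. Some command steers $q$ to $q'$ inside $\W$ and has as its differential at $q$ the parallel transport $\mathcal P_\gamma$.

(b) If $Q$ is compact, the effect of a piecewise continuous input on two given configurations is reproduced exactly by some command.
\end{lem}
\begin{proof}
Consider smooth vector fields $Y_u$ that depend linearly on $u$. A trajectory with piecewise continuous input stays locally in its current orbit, because by (F1) the equation can be solved inside that orbit and solutions are unique. Since the time interval is connected, it stays in a single orbit. Its end point is therefore reached by finitely many constant inputs. By linearity, each of them can be rescaled to last a time $T$.

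For (b), apply this on $Q\times Q$. For (a), apply it to the lift \eqref{eq:var} of \eqref{eq:kin} to the frame bundle of $\W$, with $u=\frac{d}{dt}h(\gamma(t))$. This input follows $\gamma$ with $u^\perp=0$, so it transports frames in parallel.
\end{proof}

\subsection{Problem Formulation}
The initial configuration $q^0$ is unknown. It has an absolutely continuous probability law $\mu$ on $\W$, and a failure probability $\delta\in(0,1)$ is fixed. A command \emph{$(\eps,J)$-serves} $q^0$ if the resulting trajectory stays in $\W$, comes to rest within distance $\eps$ of $q^r$, and has stress at most $J$. Define
\[
b(\eps,J)=\log_2 K,
\]
where $K$ is the least number of commands that together $(\eps,J)$-serve a set of probability at least $1-\delta$.

This quantity bounds all deterministic architectures. Suppose that the references and the stopping time are functions of a message history taking at most $2^b$ values. Whatever the sensors and the number of messages, at most $2^b$ commands can then be executed. Conversely, a list of commands is implemented by one broadcast of an index, after which each robot plays its own stored component on a common clock. Every measurement that affects $u$ is counted, including a robot's measurement of its own position. The velocity loop in \eqref{eq:dyn} is part of the plant.

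Below, $C$ denotes positive constants that may change from line to line.

\section{POSITIONING WITHOUT COMMUNICATION}\label{sec:blind}
A constant reference makes the mechanism climb the function $\langle u,h\rangle$, and it may stop at any critical point. A better choice of $u$ does not always help. For example, if $h(Q)$ is a knotted curve in $\R^3$, every such function with nondegenerate critical points has at least two local maxima \cite{Mi}. We show that one fixed maneuver between two constant phases removes this obstacle.

\begin{thm}\label{thm:blind}
Consider \eqref{eq:kin} for a closed mechanism. For every $T>0$ and $q^r\in Q$ there are a vector $u_*$, commands $w_1,w_2$ and $\rho\in(0,1)$ with the following property. Let $w^{(k)}$ hold $u_*$ for $k$ periods, apply $w_1$, hold $u_*$ for $k$ more periods, and apply $w_2$. Then, for every $q^0\in Q$,
\begin{equation}\label{eq:blind}
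d\big(\Phi_{w^{(k)}}(q^0),q^r\big)\le C(q^0)\,\rho^k,\qquad k\ge1 .
\end{equation}
\end{thm}

\begin{lem}\label{lem:pursuit}
For a closed mechanism and any $x,x'\in Q$, we have $\inf_w d(\Phi_w(x),\Phi_w(x'))=0$.
\end{lem}
\begin{proof}
Let $Z\subseteq Q\times Q$ be the closure of the set of pairs $(\Phi_w(x),\Phi_w(x'))$. It is compact and invariant under commands. Suppose that $d_*=\min_Zd$ is positive, and let $(x_0,x_1)\in Z$ attain it.

Let $\gamma:[0,d_*]\to Q$ be a unit-speed minimizing geodesic from $x_0$ to $x_1$, and apply the input $u=\frac d{dt}h(\gamma(t))$. It takes $x_0$ to $x_1$. It also takes $x_1$ along some path $q(t)$ to a point $x_2$. By Lemma~\ref{lem:samp}(b), $(x_1,x_2)\in Z$. Since $\|u\|=1$,
\[
d_*\le d(x_1,x_2)\le\int_0^{d_*}\|\Pi_{q(t)}u(t)\|\,dt\le d_* .
\]
Equality forces $\Pi_{q(t)}u(t)=u(t)$ for all $t$. Therefore
\[
h(x_2)-h(x_1)=\int_0^{d_*}u\,dt=h(x_1)-h(x_0).
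\]
The pair $(x_1,x_2)$ again attains the minimum, so the argument can be repeated. It produces points with
\[
h(x_k)=h(x_0)+k\,\big(h(x_1)-h(x_0)\big),\qquad k\ge0 .
\]
The increment is nonzero because $h$ is injective. This contradicts the boundedness of $h(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
By Sard's theorem, choose $u_*$ so that $\langle u_*,h\rangle$ has only nondegenerate critical points $z_1,\dots,z_l$, with $z_1$ a maximum. Let $\phi$ be the time-$T$ map of its gradient flow. For every $q^0$, the sequence $\phi^k(q^0)$ converges to some $z_i$. On a small open neighborhood $U$ of $z_1$ we have $d(\phi^k(q),z_1)\le C\rho^k$ with $\rho<1$.

Let $\mathcal O\subseteq Q^l$ be the closure of the set of tuples $(\Phi_w(z_1),\dots,\Phi_w(z_l))$. It is compact and invariant. Suppose it contains a tuple whose first $j<l$ entries coincide. Apply Lemma~\ref{lem:pursuit} to entries $j$ and $j+1$ and extract a convergent subsequence. This gives a tuple in $\mathcal O$ whose first $j+1$ entries coincide. By induction $\mathcal O$ contains a constant tuple, and by Lemma~\ref{lem:samp} it contains $(z_1,\dots,z_1)$. Hence some command $w_1$ maps every $z_i$ into $U$.

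Let $w_2$ steer $z_1$ to $q^r$. For every $q^0$ we have $\Phi_{w_1}(\phi^k(q^0))\in U$ for all large $k$. Since $\Phi_{w_2}$ is Lipschitz, \eqref{eq:blind} follows.
\end{proof}

\begin{remark}
The constant in \eqref{eq:blind} cannot be uniform in $q^0$, because each $\Phi_w$ is onto. Compactness cannot be dropped, since differences of free translations are conserved. Nor can injectivity: if $h$ factors through a nontrivial covering, two configurations over the same point stay over a common point and never merge.
\end{remark}

\section{POSITIONING WITH LIMITED COMMUNICATION}\label{sec:rate}
\subsection{The exchange law}
The projectors $\Pi_q$ are symmetric. Hence $\R^n$ is an orthogonal sum of minimal nonzero subspaces that are invariant under all of them. We omit those on which every $\Pi_q$ vanishes, and call the others the \emph{blocks} $V_1,\dots,V_\ell$. They describe independent submechanisms. Let $P_j$ be the projector onto $V_j$, and set
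\[
E_j(q)=\Tq_q\cap V_j,\quad m_j=\dim E_j(q),\quad H_j=P_jH .
\]
Since $P_j\Pi_q$ is a continuous family of projectors, $m_j$ is a positive constant, and $\Tq_q=\bigoplus_jE_j(q)$.

The derivative in $\R^n$ of a section of $E_j$ lies in $V_j$, and so do its tangential and normal parts. Therefore $E_j$ is parallel, and $\II(E_i,E_j)\subseteq V_i\cap V_j=\{0\}$ for $i\ne j$. It follows that every $S_\nu$ preserves $E_j$ and that
\begin{equation}\label{eq:tr}
\tr(S_\nu|_{E_j})=\langle H_j,\nu\rangle .
\end{equation}

Let $\Cs_0\subset\R^\ell$ be the convex hull of the vectors
\begin{equation}\label{eq:gen}
\big(-\langle H_j(q),\nu\rangle\big)_{j=1}^\ell,\qquad q\in\W,\ \nu\in\Nq_q,\ \|\nu\|\le1 .
\end{equation}
Its closure $\Cs$ is compact and contains $0$. Define the continuous function
\begin{equation}\label{eq:beta}
\beta(s)=\min_{c\in\Cs}\ \sum_{j=1}^\ell(m_j-sc_j)_+ .
\end{equation}
We call the mechanism \emph{indecomposable} if it has $m_0\ge0$ free translations and $h_1$ has a single block. Each translation is then a block with $m_j=1$ and $H_j=0$, so
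\begin{equation}\label{eq:simple}
\beta(s)=\max\{m_0,\ m-\bar Hs\}.
\end{equation}

\begin{thm}\label{thm:rate}
Consider \eqref{eq:kin} under Assumption~\ref{ass:1}. For all $T>0$, all absolutely continuous $\mu$, all $\delta\in(0,1)$ and all $s>0$,
\begin{equation}\label{eq:law}
\lim_{\eps\to0}\frac{b\big(\eps,s\ln(1/\eps)\big)}{\log_2(1/\eps)}=\beta(s).
\end{equation}
Suppose in addition that the mechanism is closed and $\W=Q$. Then $s_0=\min\{s:\beta(s)=0\}$ is at most the radius of any ball containing $h(Q)$. For every $s>s_0$, we have $b(\eps,s\ln(1/\eps))=0$ for all small $\eps$.
\end{thm}

For a closed mechanism with one block, the theorem says that the optimal schemes satisfy
\[
b\ln2+\bar HJ=(m+o(1))\ln(1/\eps)
\]
for stress budgets $J=s\ln(1/\eps)$ with $0<s\le m/\bar H$. The least stress that suffices with no bits is asymptotic to $(m/\bar H)\ln(1/\eps)$. A square system has $H=0$ and $\beta\equiv m$, so the exchange exists only because of redundancy.

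In the next three subsections we prove the theorem, writing $L=\ln(1/\eps)$.

\subsection{Lower bound}
Assume $\beta=\beta(s)>0$, since otherwise there is nothing to prove. Fix a command with end-point map $\Phi$, and let $\Sigma$ be the set that it $(\eps,sL)$-serves. We show that
\begin{equation}\label{eq:vol}
\mathrm{vol}(\Sigma)\le C\eps^\beta
\end{equation}
for small $\eps$, with $C$ independent of the command. By absolute continuity, sets of probability at least $1-\delta$ have volume bounded away from zero. So \eqref{eq:vol} gives $b\ge\beta\log_2(1/\eps)-C$.

By \eqref{eq:var} and \eqref{eq:tr}, the differential $d\Phi$ maps $E_j(q^0)$ onto $E_j(\Phi(q^0))$ with Jacobian $e^{-a_j}$, where
\[
a_j(q^0)=-\int\langle H_j(q(t)),u^\perp(t)\rangle\,dt .
\]
For $q^0\in\Sigma$, the vector $(a_j)$ belongs to $sL\,\Cs$. Hence $\sum_j(m_jL-a_j)_+\ge\beta L$. It follows that $\Sigma$ is the union, over nonempty $I\subseteq\{1,\dots,\ell\}$, of the sets
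\[
\Sigma_I=\Big\{q^0\in\Sigma:\ \sum_{j\in I}(m_jL-a_j)\ge\beta L\Big\}.
\]
Fix $I$, and put $E_I=\bigoplus_{j\in I}E_j$ and $m_I=\dim E_I$. On $\Sigma_I$, the Jacobian of $\Phi$ along $E_I$ is at least $\eps^{m_I-\beta}$.

The map $g=\sum_{j\notin I}P_jh$ has constant rank, and its differential has kernel $E_I$. Cover $\overline\W$ by finitely many product charts $(x,y)$ in which $g$ is an embedding in $y$ and does not depend on $x$. We take them relatively compact in larger charts, so that coordinate and Riemannian volumes are comparable. Call the connected sets $\{y=\mathrm{const}\}$ \emph{slices}.

\emph{Claim: $g\circ\Phi$ takes a single value on the points of $\Sigma$ in a slice.} Let $Y_q$ be the germ at $g(q)$ of the analytic submanifold onto which $g$ maps a small neighborhood of $q$. This germ is constant on slices. Take two trajectories $q(t),q'(t)$ that start on one slice, and consider the set of times at which $Y_{q(t)}=Y_{q'(t)}$.

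This set is open. Indeed, near such a time both $g(q(t))$ and $g(q'(t))$ move on the same submanifold, with velocity equal to the projection of $u$ onto its tangent space. They coincide by uniqueness.

The set is also closed. At a limit of such times the two germs have the same base point and tangent space. They are thus graphs of analytic maps over one small ball. These maps agree on an open subset, so they are equal. This proves the claim.

For small $\eps$, the claim shows that $\Phi$ maps the part of $\Sigma_I$ in one slice into a single slice of a fixed chart around $q^r$. The image lies within distance $\eps$ of $q^r$, so its $m_I$-dimensional volume is at most $C\eps^{m_I}$. As $\Phi$ is injective, the Jacobian bound shows that $\Sigma_I$ meets each slice in volume at most $C\eps^\beta$. Fubini's theorem gives \eqref{eq:vol}.

\subsection{Cycles that contract uniformly}
The lower bound uses only the traces of the shape operators. To attain it, we must turn a decrease of volume into a contraction in every direction of a block, at a cost that does not grow with the amount of contraction.

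\begin{prop}\label{prop:cycle}
For every $c\in\Cs_0$ there is a constant $C$ with the following property. For every $\tau\ge0$, some command of length at most $\tau+C$ steers $q^r$ to itself inside $\W$, and its differential at $q^r$ is multiplication by $e^{-\tau c_j/m_j}$ on each $E_j(q^r)$.
\end{prop}
\begin{proof}
By concatenation, it suffices to treat a vector $c$ of the form \eqref{eq:gen}.

\emph{Step 1: the available linear maps.} Let $\mathcal G$ be the group of differentials at $q^r$ of commands that steer $q^r$ to itself inside $\W$. By Lemma~\ref{lem:samp}(a), it contains the holonomy group of $\W$.

Let $\gamma$ run from $q^r$ to $q$ in $\W$, let $\nu\in\Nq_q$, and put
\begin{equation}\label{eq:S}
S=\mathcal P_\gamma^{-1}S_\nu\mathcal P_\gamma .
\end{equation}
Go to $q$ by Lemma~\ref{lem:samp}(a), hold $t\nu/T$ for one period, and return by the inverse command. Since $q$ is an equilibrium of the middle phase, \eqref{eq:var} shows that this realizes $e^{tS}\in\mathcal G$. The length is $|t|\,\|\nu\|$ plus a constant depending on $\gamma$.

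Let $\mathfrak g$ be the Lie algebra generated by the holonomy algebra and by all the operators \eqref{eq:S}. Its generators are skew-symmetric or symmetric, so it is closed under transposition. It preserves each $E_j(q^r)$. By (F1) and (F2), its connected Lie group $G$ is contained in $\mathcal G$.

\emph{Step 2: $\mathfrak g$ is irreducible on each $E_j(q^r)$.} This is a form of Moore's splitting lemma \cite{Mo}. Let $E\subseteq E_j(q^r)$ be a nonzero invariant subspace. By (F2), it extends near $q^r$ to a parallel distribution $\mathcal E\subseteq E_j$. There are product coordinates $(x,y)$ on a box, adapted to $\mathcal E$ and $\mathcal E^\perp$, in which $\nabla_{\partial_x}\partial_y=0$.

Invariance under the operators \eqref{eq:S} gives $\II(\mathcal E,\mathcal E^\perp)=0$. Hence $\partial_x\partial_yh=0$. As subspaces of $\R^n$, $\mathcal E$ therefore depends only on $x$, and $\mathcal E^\perp$ only on $y$. So the span $V\subseteq V_j$ of all the spaces $\mathcal E(q)$ is orthogonal to all the spaces $\mathcal E^\perp(q)$. This gives $\Pi_qV=\mathcal E(q)\subseteq V$ on the box.

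By analyticity, $\Pi_qV\subseteq V$ on all of $Q$. Minimality of $V_j$ yields $V=V_j$. Thus $E=\Pi_{q^r}V_j=E_j(q^r)$.

\emph{Step 3: averaging.} Let $S$ be an operator \eqref{eq:S} built from the pair $(q,\nu)$ that defines $c$. By (F3), write $S=Z+S'$, where $Z$ is central, $S'\in[\mathfrak g,\mathfrak g]$, and both are symmetric. Choose a maximal commuting space $\mathfrak a$ of symmetric elements of $[\mathfrak g,\mathfrak g]$ that contains $S'$. Let $k_1,\dots,k_\omega\in G$ represent the elements of its Weyl group.

The sum $\sum_ik_iS'k_i^{-1}\in\mathfrak a$ is fixed by all root reflections. It is therefore annihilated by all roots, and so it is zero. The operators $k_iSk_i^{-1}$ lie in $Z+\mathfrak a$ and commute. Consequently
\begin{equation}\label{eq:avg}
e^{\tau Z}=\prod_{i=1}^\omega k_i\,e^{\tau S/\omega}\,k_i^{-1}.
\end{equation}

The eigenspaces of $Z$ are $\mathfrak g$-invariant. By Step 2, $Z$ is scalar on each $E_j(q^r)$. It is an average of conjugates of $S$ by maps that preserve $E_j(q^r)$, so its trace there equals that of $S$. By \eqref{eq:tr} this trace is $-c_j$, and the scalar is $-c_j/m_j$.

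Finally, each $k_i^{\pm1}$ is realized by a command that does not depend on $\tau$. Hence \eqref{eq:avg} is realized with length at most $\tau+C$.
\end{proof}

\subsection{Upper bound}\label{sec:upper}
Stress is at most length, so it suffices to bound the length. Fix $s'\in(0,s)$ and $\eta>0$. Choose $c\in\Cs_0$ with $\sum_j(m_j-s'c_j)_+\le\beta(s')+\eta$. For a large $\tau$, take the cycle of Proposition~\ref{prop:cycle} with parameter $s'\tau$, and let $\Theta$ be its differential.

\emph{One round.} Use normal coordinates $x$ at $q^r$, and let $B_r$ be the open ball of radius $r$. The set $\Theta B_r$ lies in the product of the balls of radii $re^{-s'\tau c_j/m_j}$ in the spaces $E_j(q^r)$. It can therefore be covered by $K_\tau$ balls of radius $\frac12re^{-\tau}$, where
\begin{equation}\label{eq:K}
\ln K_\tau\le\tau\sum_j(m_j-s'c_j)_++C
\end{equation}
and $C$ depends only on $m$. The centers $\xi$ satisfy $\|\xi\|=O(r)$; here and below the implied constants may depend on $\tau$.

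A \emph{round} consists of the cycle followed by one period with $u=-\xi/T$. On $B_r$ it acts as
\[
x\mapsto\Theta x-\xi+O(r^2).
\]
Hence there is $r_0\in(0,1)$, depending on $\tau$, such that for $r\le r_0$ each point of $B_r$ is sent into $B_{re^{-\tau}}$ by one of $K_\tau$ rounds. By continuity we may also assume that these trajectories stay in $\W$ and that $\|\xi\|\le1$. A round then has length at most $s'\tau+C$, with $C$ independent of $\tau$.

\emph{Initial phase.} Choose a compact subset of $\W$ of probability greater than $1-\delta$. By Lemma~\ref{lem:samp}(a) and continuity, each of its points has a neighborhood that one command steers into $B_{r_0}$ inside $\W$. Finitely many commands, say $K_0$, thus cover the set. Their lengths are bounded by some $J_0$. Neither $K_0$ nor $J_0$ depends on $\eps$.

\emph{Counting.} After the initial phase, $\lceil L/\tau\rceil$ rounds bring the error below $\eps$. The total length is at most
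\[
J_0+\lceil L/\tau\rceil(s'\tau+C).
\]
If $C/\tau<s-s'$, this is less than $sL$ for small $\eps$. The number of commands is at most $K_0K_\tau^{\lceil L/\tau\rceil}$. By \eqref{eq:K}, the upper limit in \eqref{eq:law} is at most $\beta(s')+\eta+C/\tau$. Letting $\tau\to\infty$, then $\eta\to0$ and $s'\to s$, proves \eqref{eq:law}.

\emph{Closed mechanisms.} Let $h(Q)$ lie in a ball of radius $R$, which we center at the origin. At a maximum of $\|h\|$, the vector $\nu=h/\|h\|$ is normal. The Hessian of $\|h\|^2/2$ at that point is $\mathrm{Id}+\|h\|S_\nu$, and it is negative semidefinite. By \eqref{eq:tr}, $-\langle H_j,\nu\rangle\ge m_j/R$ for all $j$. Thus $\beta(R)=0$.

If $s>s_0$, choose $s'\in(s_0,s)$ and $c\in\Cs_0$ with $s'c_j>m_j$ for all $j$. For large $\tau$ we have $\|\Theta\|\le\frac12e^{-\tau}$, so we can take $K_\tau=1$ and $\xi=0$. By Theorem~\ref{thm:blind} and dominated convergence, a single command $w^{(k)}$ sends a set of probability greater than $1-\delta$ into $B_{r_0}$. Hence $K_0=1$ as well, and $b=0$. This completes the proof of Theorem~\ref{thm:rate}.\hfill$\square$

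\subsection{Data rate for exponential stabilization}
The cycles above may leave the target and return to it. Under a pointwise condition they need not do so, and we obtain a statement about stabilization.

Fix $\lambda,\bar u>0$. A \emph{stabilizing scheme} assigns to each $q^0$ in some neighborhood of $q^r$ an infinite sampled input with $\|u\|\le\bar u$. The trajectory of \eqref{eq:kin} must stay in $\W$ and satisfy $d(q(t),q^r)\le Ce^{-\lambda t}$, with $C$ independent of $q^0$. In the spirit of \cite{Co}, the \emph{data rate} of the scheme is $\limsup_{t\to\infty}t^{-1}\log_2K(t)$, where $K(t)$ is the number of distinct inputs used on $[0,t]$.

\begin{prop}\label{prop:hold}
Let the mechanism have $m_0\ge0$ free translations. Suppose that the shape operators at $q^r$ have no common proper nonzero invariant subspace in the tangent space of $Q_1$. Then the infimum of the data rates of stabilizing schemes is
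\[
\frac1{\ln2}\max\big\{m_0\lambda,\ m\lambda-\bar u\,\|H(q^r)\|\big\}.
\]
If $m_0=0$ and $\bar u\|H(q^r)\|>m\lambda$, a single periodic input is a stabilizing scheme.
\end{prop}
\begin{proof}
Along every trajectory of a scheme, $\|H(q(t))\|\le\|H(q^r)\|+Ce^{-\lambda t}$. By \eqref{eq:var}, the initial states that share one input on $[0,t]$ therefore have volume at most $C\exp[(\bar u\|H(q^r)\|-m\lambda)t]$. Differences in $z$ are conserved, so this volume is also at most $Ce^{-m_0\lambda t}$. The lower bound follows.

For the upper bound, repeat the proof of Proposition~\ref{prop:cycle} with $\mathfrak g$ generated by the shape operators at $q^r$ alone. The hypothesis replaces Step 2. Take $\nu=-H(q^r)/\|H(q^r)\|$, or $\nu=0$ if $H(q^r)=0$. The cycle now consists of constant inputs in $\Nq_{q^r}$, whose number does not depend on $\tau$. Since $q^r$ is an equilibrium throughout the cycle, the error during a round that starts in $B_r$ is $O(r)$.

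Take $s'<\bar u/\lambda$ and a large multiple $\tau$ of $\lambda T$. Spread each constant input over the least number of periods compatible with $\|u\|\le\bar u$. A round then lasts at most $s'\tau/\bar u+C\le\tau/\lambda$, and we pad it with zeros to the duration $\tau/\lambda$. Repeated rounds give decay rate $\lambda$ with data rate at most $(\lambda/\tau)\log_2K_\tau$. Now use \eqref{eq:K}, and let $\tau\to\infty$ and $s'\to\bar u/\lambda$. In the last case of the statement we can take $K_\tau=1$ and $\xi=0$.
\end{proof}

\section{THE DYNAMICAL MODEL}\label{sec:dyn}
Let $b_E(\eps,J)$ be defined like $b(\eps,J)$, but for \eqref{eq:dyn} started at rest and for commands of energy at most $E$. For an integer $\sigma\ge1$, the \emph{slowed copy} of a command replaces each vector $u_i$ by $\sigma$ repetitions of $u_i/\sigma$. This preserves the length and the kinematic end-point map, and divides the energy by $\sigma$.

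\begin{thm}\label{thm:dyn}
Let Assumption~\ref{ass:1} hold, and fix any $\alpha>0$, $T>0$ and inertia $\mathbf M$.

(i) For all $E,s>0$,
\[
\limsup_{\eps\to0}\frac{b_E(\eps,s\ln(1/\eps))}{\log_2(1/\eps)}\le\beta(s).
\]
If the mechanism is closed and $\W=Q$, then $b_E(\eps,s\ln(1/\eps))=0$ for $s>s_0$ and small $\eps$. In that case suitably slowed copies of $w^{(k)}$ also bring \eqref{eq:dyn} to rest with an error obeying the bound \eqref{eq:blind}.

(ii) Suppose that the mechanism is indecomposable and that $\mathbf M$ does not depend on the free translations. There is $E_0>0$ such that, for $0<E\le E_0$ and all $s>0$, the ratio in (i) converges to $\max\{m_0,m-\bar Hs\}$.
\end{thm}
\begin{proof}
Write \eqref{eq:dyn} as
\begin{equation}\label{eq:geo}
\frac{D\dot q}{dt}=-B(\dot q-X)+\Gamma(\dot q,\dot q),\qquad X=\Pi_qu .
\end{equation}
Here $B=\alpha\mathbf M^{-1}A_q^\top A_q$, and the tensor $\Gamma$ is the difference of the connections of the two metrics. The operator $B$ is self-adjoint and positive for the induced metric. On a compact set, $B\ge\kappa>0$ and
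\begin{equation}\label{eq:speed}
\tfrac d{dt}\|\dot q\|\le-\kappa\|\dot q\|+C\|u\|+C\|\dot q\|^2 .
\end{equation}

(i) Fix a command and an initial configuration whose kinematic trajectory stays in $\W$, and apply the slowed copy. For large $\sigma$, and as long as $q\in\W$, \eqref{eq:speed} and \eqref{eq:geo} show that $\dot q$ and $D\dot q/dt$ are $O(1/\sigma)$.

The point $\tilde q=\exp_q(B^{-1}\dot q)$ is within $O(1/\sigma)$ of $q$. By \eqref{eq:geo}, its velocity is $\Pi_{\tilde q}u+O(\sigma^{-2})$. The command lasts a time $O(\sigma)$, and the field $\Pi_qu$ has Lipschitz constant $O(1/\sigma)$. Gronwall's inequality keeps $\tilde q$, and hence $q$, within $O(1/\sigma)$ of the kinematic trajectory. Once the command ends, the speed decays exponentially, so the remaining travel is also $O(1/\sigma)$.

Thus, for large $\sigma$, the trajectory stays in $\W$, and its rest point tends to the kinematic end point. The convergence is uniform in $q^0$ when $\W=Q$ is compact, which gives the assertion about $w^{(k)}$.

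The lists built in Section~\ref{sec:upper} have length at most $sL$, and they bring a set of probability greater than $1-\delta$ strictly within distance $\eps$. Fix $\eps$. By Fatou's lemma, for large $\sigma$ their slowed copies serve a set of probability at least $1-\delta$ under \eqref{eq:dyn}. Their energy is then below $E$. This proves (i).

(ii) By (i) and \eqref{eq:simple}, it suffices to show that a command of energy at most $E_0$ serves a set $\Sigma$ with
\begin{equation}\label{eq:vol2}
\mathrm{vol}(\Sigma)\le C\min\{\eps^{m_0},\ e^{\bar HJ}\eps^m\}.
\end{equation}
Trajectories from $(z,y)$ and $(z',y)$ differ by a fixed translation. If both are served, then $\|z-z'\|\le2\eps$. This gives the first bound.

For the second bound, multiply $X$ by a smooth compactly supported function equal to $1$ on $\overline\W$. This does not alter the served trajectories. Sampling gives $\|u\|\le\sqrt{E_0/T}$. For small $E_0$, \eqref{eq:speed} makes the speed uniformly small, and exponentially decaying outside the support. So all moving trajectories remain in a fixed compact set.

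Let $\Psi_t(q^0)=q(t)$. While $d\Psi_t$ is invertible, put $\Lambda=(\frac D{dt}d\Psi_t)(d\Psi_t)^{-1}$, so that $\Lambda(0)=0$. Differentiating \eqref{eq:geo} with respect to $q^0$ gives
\begin{equation}\label{eq:ric}
\frac{D\Lambda}{dt}=-B(\Lambda-\nabla X)-(\nabla_{\!\cdot}B)(\dot q-X)+O(v^2),
\end{equation}
where $v=\|\Lambda\|+C_1\|\dot q\|$, with the Frobenius norm and a constant $C_1\ge1$. The remainder contains $\Lambda^2$, the curvature term, and the derivative of $\Gamma(\dot q,\dot q)$.

If $C_1$ is large, \eqref{eq:speed} and \eqref{eq:ric} give
\[
\dot v\le-\tfrac\kappa2v+C\|u\|+Cv^2,\qquad v(0)=0 .
\]
For small $E_0$, $v$ stays below $\kappa/(4C)$, so that $\dot v\le-\frac\kappa4v+C\|u\|$. Therefore $\sup v$ and $\int v^2dt$ are bounded independently of the command and of $q^0$.

In particular $d\Psi_t$ never becomes singular. The map $\Psi_t$ is thus a local diffeomorphism equal to the identity outside a compact set, and hence a covering of $Q$. Being homotopic to the identity, it is onto on fundamental groups, so it is a diffeomorphism.

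Now multiply \eqref{eq:ric} by $B^{-1}$, substitute $\dot q-X=-B^{-1}D\dot q/dt+O(v^2)$, and take traces. With the one-form $\theta(a)=\tr[\xi\mapsto B^{-1}(\nabla_\xi B)B^{-1}a]$, we obtain
\[
\tr\Lambda=\operatorname{div}X+\frac d{dt}\big[\theta(\dot q)-\tr(B^{-1}\Lambda)\big]+O(v^2).
\]
On a served trajectory, $\operatorname{div}X=\langle H,u^\perp\rangle$. Integration gives
\[
\ln|\det d\Psi_t|\ge-\bar HJ-C\qquad\text{for all }t\ge0 .
\]
So the part of $\Sigma$ that lies within $2\eps$ of $q^r$ at time $t$ has volume at most $Ce^{\bar HJ}\eps^m$. Every point of $\Sigma$ belongs to this part for all large $t$. Fatou's lemma gives the second bound in \eqref{eq:vol2}.
\end{proof}

\section{EXAMPLES}\label{sec:ex}
\subsection{Aerial team with two cables per robot}
In the system of \cite{R21}, with the cables treated as rigid links, robot $i$ moves on a circle $\mathcal S_i$ fixed in the load frame. Ignoring collisions, $Q=SE(3)\times(S^1)^N$. Enough redundancy removes all singularities and ambiguities.

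\begin{prop}
Let $N\ge7$. For all choices of the circles outside a semialgebraic set of positive codimension, $h$ is an injective immersion.
\end{prop}
\begin{proof}
Circles in $\R^3$ form a $6$-dimensional family. Those through one point form a $4$-dimensional family. Those through two points, or through one point with a given tangent, form a $2$-dimensional family.

If $h$ is not injective, there is a rigid motion $g\ne\mathrm{Id}$ such that each $\mathcal S_i$ contains points $x_i$ and $gx_i$. The fixed set of $g$ has dimension at most $1$. For given $g$, the admissible circles therefore form a set of dimension at most $\max\{3+2,\,1+4\}=5$. The bad $N$-tuples have dimension at most $6+5N<6N$.

If $h$ is not an immersion, the velocity field of some nonzero twist vanishes or is tangent to $\mathcal S_i$ at a point of each $\mathcal S_i$. Its zero set has dimension at most $1$, and twists up to scale have dimension $5$. The same count gives $5+5N<6N$.
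\end{proof}

For such a team, the factor $Q_1=SO(3)\times(S^1)^N$ is a closed mechanism. By Theorem~\ref{thm:blind}, the load attitude and all cable angles can be set in the kinematic model without any measurement. Only the centroid requires information.

\subsection{Rigid load held at the vertices of a polygon}
Let $N\ge3$ robots be attached by ball joints at the vertices $r_i$ of a regular polygon of circumradius $R$, centered at the origin. Then $m=6$, $m_0=3$ and $Q_1=SO(3)$. The mechanism is indecomposable. Otherwise $Q_1$ would carry a parallel line field, and its cover $S^3$ a nowhere vanishing closed one-form, which is impossible.

The rotations about two perpendicular diameters and about the axis are mutually orthogonal geodesics. At unit angular velocity their squared speeds are $NR^2/2$, $NR^2/2$ and $NR^2$. Summing their accelerations at unit speed shows that the $i$th component of $H$ is $-3r_i/(NR^2)$ in the load frame. Hence
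\[
\beta(s)=\max\Big\{3,\ 6-\frac{3s}{R\sqrt N}\Big\}.
\]
To leading order, each attitude bit saves an internal-force impulse of $\frac13\alpha R\sqrt N\ln2$.

\subsection{A target that no constant force stabilizes}
Let $h(x,y)=(x,\,y,\,x^2-y^2/2,\,xy)$ and $q^r=0$. The shape operators at the target are
\[
\begin{pmatrix}2\nu_1&\nu_2\\ \nu_2&-\nu_1\end{pmatrix},
\]
with determinant $-2\nu_1^2-\nu_2^2$. Every nonzero constant internal force therefore makes the target a saddle. However, these operators have no common eigenvector, and $\|H(0)\|=1$. By Proposition~\ref{prop:hold}, a periodic input bounded by $\bar u$ stabilizes the target locally at any rate below $\bar u/2$, and no single input achieves a rate above $\bar u/2$.

\section{CONCLUSIONS}\label{sec:concl}
In the kinematic model of an analytic mechanism, information and internal force can replace each other, and mean curvature sets the leading-order rate of exchange. A closed mechanism can be positioned with internal force and no measurements, whereas free translations always require information.

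The results assume exact kinematics, bilateral constraints, compensated gravity and no disturbances. The maneuver $w_1$ is obtained by compactness, and we give no bound on its duration. The lower bound for the dynamics is proved only for indecomposable mechanisms with translation-invariant inertia and commands of small energy. It remains open whether fast motions, persistent disturbances or slack cables change the rate.

\appendices
\section{Classical results used}
\textbf{(F1)} \emph{Orbits} \cite{Su}. Given a family of smooth vector fields, the points reached from a given point by concatenating their local flows, in both time directions, form an immersed submanifold to which all the fields are tangent. In particular, the matrix groups $e^{tX}$, $X\in\mathcal X$, generate the connected Lie group whose Lie algebra is generated by $\mathcal X$.

\textbf{(F2)} \emph{Holonomy} \cite[Chs.~II and IV]{KN}. On a Riemannian manifold, the parallel transports along null-homotopic loops at a point form a connected Lie group of orthogonal maps. Its Lie algebra is the holonomy algebra. An invariant subspace extends locally to a parallel distribution. The manifold is locally the Riemannian product of integral manifolds of this distribution and of its orthogonal complement.

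\textbf{(F3)} \emph{Weyl group} \cite[Chs.~I and VI]{Kn}. A Lie algebra $\mathfrak g$ of real matrices that is closed under transposition is the direct sum of its center and the semisimple algebra $\mathfrak g'=[\mathfrak g,\mathfrak g]$. Both are closed under transposition, and $X\mapsto-X^\top$ is a Cartan involution of $\mathfrak g'$. Let $\mathfrak a$ be a maximal commuting space of symmetric elements of $\mathfrak g'$. The restricted roots span the dual of $\mathfrak a$, and their reflections generate a finite group. Each element of this Weyl group acts on $\mathfrak a$ as conjugation by an element of the connected Lie group of $\mathfrak g'$.

\end{document}
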